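\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\Czero}{C_0^{\rm NS}}
\newcommand{\leqt}[1]{\overset{\text{#1}}{\leq}}

\begin{document}

\title{Umlaut information and the jamming threshold of a quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

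\begin{abstract}
The regularised umlaut information of a quantum channel is its zero-rate error exponent under activated non-signalling assistance. It is infinite precisely when the non-signalling--assisted zero-error capacity $\Czero$ is positive [Girardi et al., arXiv:2503.21479]. We ask how fast it diverges as such a channel is approached, and what that speed means. When a finite-dimensional channel is mixed, with weight $\delta$, with noise that makes its Choi matrix invertible, we prove that the regularised umlaut information equals $\kappa\log(1/\delta)+O(1)$. The slope $\kappa$ depends only on the span of the Kraus operators. It can exceed the single-copy slope, yet it is given by a single-letter semidefinite program. Our main result identifies $\kappa$ as the threshold for communicating against a jammer who chooses operators from this span, acts arbitrarily on a fraction $\tau$ of the uses, and may superpose these choices. For $\tau<\kappa$, positive rates are achievable with exponentially small error under entanglement assistance, and with zero error under non-signalling assistance. For $\tau>\kappa$, the jammer can make the output asymptotically independent of the input, and zero-error codes obey a Plotkin bound. We find $\kappa=1-\exp(-\Czero)$ for classical-quantum channels; in general this identity can fail, but it holds up to a factor of two. The regularised geometric umlaut information diverges with a dual slope, which is the average cost of exact jamming. For amplitude damping we obtain all slopes in closed form. They show that, at low temperature, the umlaut information, its geometric version and their two regularisations are all different.
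\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Girardi, Oufkir, Regula, Tomamichel, Berta and Lami introduced the umlaut information $U(\NN)$ of a quantum channel as a measure of how reliably it can transmit a message~\cite{QUI}, extending their classical construction~\cite{CUI}. They proved that its regularisation $U^\infty(\NN)$ is the zero-rate error exponent of activated non-signalling--assisted codes. They also found a dichotomy: $U^\infty(\NN)=\infty$ if and only if the zero-error capacity $\Czero(\NN)$ of Duan and Winter~\cite{DW} is positive.

On one side of this dichotomy, the umlaut information does not distinguish between channels at all. A noiseless qubit and a strongly damped one both receive the value $+\infty$. That value is fragile, however: the slightest thermal excitation makes the exponent of the damped qubit finite. Two questions arise. How large is the exponent when the additional noise is weak? And does the speed at which it diverges describe some capability of the \emph{unperturbed} channel?

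The obstacle is regularisation. The umlaut information is not additive, and the numerical counterexample of~\cite{QUI} is a damped qubit at low temperature, so it lies in the very regime we are asking about. For the relative entropy between two fixed channels, much is now known. Its regularisation equals an amortised divergence with a reference system of unbounded size~\cite{WBHK,FFRS}. It is computable~\cite{SS}, and in fixed dimensions it can be approximated in polynomial time when the second Choi matrix is invertible~\cite{XF}. Unless it is attained by one copy, no finite number of copies attains it~\cite{XF}. These results do not yield closed expressions, and $U^\infty$ involves a further minimisation over correlated output states.

\subsection{Approach}

Classical channels suggest what to expect. If the forbidden transitions of a channel $W$ acquire probabilities of order $\delta$, each of them contributes $\log(1/\delta)$ to the relative entropy that defines $U$. The coefficient of $\log(1/\delta)$ is then $\max_p\min_y p\{x:W(y|x)=0\}$. This equals $1-1/\alpha^*$, where $\alpha^*=\exp(\Czero(W))$ is the fractional packing number~\cite{CLMW}.

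For a quantum channel, the allowed transitions are replaced by the span $K$ of the Kraus operators. Let $\Pi_\rho$ project onto the support of the joint state of reference $A'$ and output $B$ when the input is the canonical purification of $\rho_{A'}$. The direct analogue of the classical coefficient is $\kappa_1=\sup_\rho\{1-\|\Tr_{A'}[\rho\,\Pi_\rho]\|\}$. This describes $U$, but in general not $U^\infty$. The right quantity turns out to involve two states and their fidelity $F$:
\begin{equation}\label{eq:intro}
\kappa=\sup_{\rho,\omega}\Big\{F(\rho,\omega)-\big\|\Tr_{A'}[\omega\,\Pi_\rho]\big\|\Big\}.
\end{equation}
We call it the \emph{umlaut slope}. One may read~\eqref{eq:intro} as an amortised quantity in the sense of~\cite{WBHK}. The input $\omega$ may differ from the state $\rho$ for which the test was designed, at the price $1-F$. The point is that two pure inputs, with a reference no larger than the channel input, account for the entire effect of regularisation.

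To interpret $\kappa$, we hand the $n$ uses of the channel to a jammer. The jammer may apply any channel whose Kraus operators are linear combinations of products with all but $t$ factors in $K$. For the identity channel, this is the usual model of adversarial errors of weight $t$ (see e.g.~\cite{LS}). For $t=0$, it is the setting of zero-error information theory. Classically, the value of $t/n$ at which positive rates become impossible is the subject of Plotkin's bound~\cite{Plotkin} and of its extensions to general adversaries~\cite{WBBJ,ZBJ}.

\subsection{Overview of results}

Let $\NN$ be a finite-dimensional channel, and set $\NN_\delta=(1-\delta)\NN+\delta\mathcal E$, where $\mathcal E$ is any channel for which the mixture has an invertible Choi matrix. Theorem~\ref{thm:slope} states that
\begin{equation}
U^\infty(\NN_\delta)=\kappa\log\frac1\delta+O(1)\qquad(\delta\to0^+),
\end{equation}
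and Proposition~\ref{prop:dual} expresses $\kappa$ as a semidefinite program whose size is polynomial in the dimensions.

Our main result, Theorem~\ref{thm:threshold}, is that $\kappa$ is the critical fraction of corrupted uses for assisted communication. Below it, entanglement-assisted codes achieve a positive rate with exponentially small error, and non-signalling--assisted codes do so with no error. Above it, a jammer acting sequentially with a quantum counter can imitate a channel with constant output, up to a vanishing error. At finite blocklength, a zero-error code with $M$ messages obeys the Plotkin bound
\begin{equation}
M\leq\frac{t+1}{t+1-n\kappa}\qquad\text{whenever } t+1>n\kappa .
\end{equation}

The slope also makes the dichotomy of~\cite{QUI} quantitative. It equals $1-\exp(-\Czero)$ for classical-quantum channels. For general channels it is within a factor of two of this value, and equality can fail (Proposition~\ref{prop:zero}). The regularised geometric umlaut information $U^\infty_{BS}$ has a slope $\hat\kappa$ of its own, which is obtained by applying~\eqref{eq:intro} to the orthogonal complement of $K$. It is the average cost of jamming exactly with a jammer that must announce how many uses it corrupts (Theorem~\ref{thm:geometric}).

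Finally, we evaluate everything for amplitude damping (Corollary~\ref{cor:AD}). For the damping parameter $1/2$ considered in~\cite{QUI}, the slopes of $U$, $U^\infty$, $U^\infty_{BS}$ and $U_{BS}$ are, respectively,
\begin{equation}\label{eq:four}
3-2\sqrt2\approx0.172,\qquad \sqrt5-2\approx0.236,\qquad \tfrac{\sqrt{17}-3}{2}\approx0.562,\qquad 4\sqrt2-5\approx0.657 .
\end{equation}
All three inequalities in the hierarchy $U\leq U^\infty\leq U^\infty_{BS}\leq U_{BS}$ of~\cite{QUI} can therefore have arbitrarily large gaps on the same qubit channel.

Section~\ref{sec:slope} develops the umlaut slope and relates it to the umlaut information. Section~\ref{sec:jamming} treats jamming, zero-error capacity, the geometric version and the example. Section~\ref{sec:outlook} lists some open questions.

\section{Umlaut slope}\label{sec:slope}

\subsection{Notation and preliminaries}

Hilbert spaces are finite dimensional, apart from the counter in the proof of Theorem~\ref{thm:threshold}. Logarithms are natural, $\|\cdot\|$ is the operator or vector norm, $F(\rho,\omega)=\|\rho^{1/2}\omega^{1/2}\|_1^2$, and $\pi$ is the maximally mixed state. Tensor factors equal to the identity are omitted.

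Let $\ket\Phi=\sum_i\ket{ii}_{A'A}$ and $\Phi=\ket\Phi\!\bra\Phi$. A state $\rho$ on $A'$ has the purification $\ket{\psi_\rho}=\rho^{1/2}\ket\Phi$. We identify an operator $X:\HH_A\to\HH_B$ with the vector $X\ket\Phi\in\HH_{A'}\otimes\HH_B$. The span of the Kraus operators of a channel $\NN$, its \emph{Kraus space}, is then the support of the Choi matrix $J^{(\NN)}=\NN(\Phi)$.

Unless a channel is mentioned, $K$ is an \emph{arbitrary} subspace of $\HH_{A'}\otimes\HH_B$; we will need this freedom for the geometric umlaut information. We write $P$ for the projector onto $K$ and $Q=\id-P$. For $n$ copies, set
\begin{equation}
K_{n,t}=\Span\{X_1\otimes\dots\otimes X_n:\ X_i\in K\text{ for all but at most $t$ indices }i\}.
\end{equation}
The projector $P_t$ onto $K_{n,t}$ is the spectral projector of $\sum_iQ_i$ for the eigenvalues not exceeding $t$. Given a state $\rho$ on $A'^n$, we denote by $\Pi_{\rho,t}$ the projector onto
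\begin{equation}
\rho^{1/2}K_{n,t}=\{X\ket{\psi_\rho}:X\in K_{n,t}\}.
\end{equation}
For $n=1$ and $t=0$ we write simply $\Pi_\rho$.

For any positive definite $J$ on $A'B$, let
\begin{equation}\label{eq:U}
U(J)=\sup_{\rho_{A'}}\min_{\sigma_B}D\big(\rho\otimes\sigma\,\big\|\,\rho^{1/2}J\rho^{1/2}\big),
\end{equation}
where $D(X\|Y)=\Tr[X(\log X-\log Y)]$. This function is decreasing in $J$, and $U(cJ)=U(J)-\log c$. The quantities of~\cite{QUI} are $U(\NN)=U(J^{(\NN)})$ and $U^\infty(\NN)=\lim_n\frac1nU(\NN^{\otimes n})$.

\subsection{Definition and dual form}

\begin{Def}[Umlaut slope]
The umlaut slope of $K$ and its single-copy version are
\begin{equation}
\kappa(K)=\sup_{\rho,\omega}\Big\{F(\rho,\omega)-\big\|\Tr_{A'}[\omega\,\Pi_\rho]\big\|\Big\},\qquad
\kappa_1(K)=\sup_{\rho}\Big\{1-\big\|\Tr_{A'}[\rho\,\Pi_\rho]\big\|\Big\},
\end{equation}
where $\rho$ and $\omega$ range over the states on $A'$.
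\end{Def}

Clearly $0\leq\kappa_1\leq\kappa\leq1$. For a Kraus space, $1/(1-\kappa_1)$ is the value of the one-shot program for activated zero-error communication~\cite{DWang}.

The dual form of $\kappa$ compares $K$ with a replacer channel $\mathcal R^\sigma(\cdot)=\Tr[\cdot]\,\sigma$. This channel has the Stinespring isometry $V=\ket\sigma_{BB'}\otimes\id_{A\to\tilde A}$, where $\ket\sigma$ purifies $\sigma$ and the environment is $E=B'\tilde A$. We call $(V,G)$ an \emph{admissible pair} if $V$ is of this form and $G:\HH_A\to\HH_B\otimes\HH_E$ satisfies $\bra e_EG\in K$ for all $\ket e\in\HH_E$.

\begin{prop}[Dual form of the umlaut slope]\label{prop:dual}
The number $\kappa(K)$ is the least $k\geq0$ for which some admissible pair satisfies
\begin{equation}\label{eq:pick}
\begin{pmatrix}\id-G^\dagger G&\ \id-G^\dagger V\\ \id-V^\dagger G&k\id\end{pmatrix}\geq0 .
\end{equation}
Equivalently, it is the least $k$ for which there are a state $\sigma_B$ and operators $\Gamma,Z$ on $A'B$ with
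\begin{equation}\label{eq:sdp}
\Gamma=P\Gamma P,\qquad
\begin{pmatrix}\Gamma&Z\\Z^\dagger&\id\otimes\sigma\end{pmatrix}\geq0,\qquad
\begin{pmatrix}\id-\Gamma_{A'}&\ \id-Z_{A'}\\ \id-Z_{A'}^\dagger&k\id\end{pmatrix}\geq0,
\end{equation}
where the subscript $A'$ indicates a partial trace over $B$. Moreover, $\kappa_1(K)$ is the minimum of $\|V-G\|^2$ over admissible pairs.
\end{prop}

\begin{proof}
Let $\mathcal C$ be the convex set of triples $(\Gamma,Z,\sigma)$ obeying the first two conditions in~\eqref{eq:sdp}.

\smallskip\noindent\textbf{First step: equivalence of the two programs.}
An admissible pair gives the triple with $\Gamma=\Tr_E[G\Phi G^\dagger]$ and $Z=\Tr_E[G\Phi V^\dagger]$, which lies in $\mathcal C$. Since $\Gamma_{A'}=(G^\dagger G)^\intercal$ and $Z_{A'}=(V^\dagger G)^\intercal$, the last matrix in~\eqref{eq:sdp} is the transpose of~\eqref{eq:pick}. Conversely, given a triple in $\mathcal C$, put $Y=Z\sigma^{-1}$, with the inverse taken on the support. Positivity of the block matrix implies that $Z=Y\sigma$, $Y\sigma Y^\dagger\leq\Gamma$ and $\ran Y\subseteq K$. Hence $G\ket\Phi=YV\ket\Phi$ defines an admissible pair with $(V^\dagger G)^\intercal=Z_{A'}$ and $(G^\dagger G)^\intercal\leq\Gamma_{A'}$.

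\smallskip\noindent\textbf{Second step: every feasible $k$ is at least $\kappa$.}
Given $\rho$ and $\omega$, Uhlmann's theorem provides a purification $\ket\phi_{A'A}$ of $\omega$ with $\braket{\phi|\psi_\rho}=\sqrt{F(\rho,\omega)}$. With $g=\|G\psi_\rho\|$, we have
\begin{equation}
\begin{aligned}
\braket{\phi|\psi_\rho}&=\bra\phi(\id-V^\dagger G)\ket{\psi_\rho}+\bra\phi V^\dagger G\ket{\psi_\rho}\\
&\leqt{(i)}\sqrt{k(1-g^2)}+g\,\|\Pi_\rho V\phi\|
\ \leqt{(ii)}\ \sqrt{k+\Tr[(\omega\otimes\sigma)\Pi_\rho]}\,.
\end{aligned}
\end{equation}
Here (i) uses~\eqref{eq:pick} for the first term and $\Pi_\rho G\ket{\psi_\rho}=G\ket{\psi_\rho}$ for the second, while (ii) is the Cauchy--Schwarz inequality. Squaring gives $\kappa\leq k$.

\smallskip\noindent\textbf{Third step: every $k>\kappa$ is feasible.}
For $k>0$, the last condition in~\eqref{eq:sdp} says that $\|\Delta\|\leq k$, where
\begin{equation}
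\Delta=(\id-Z_{A'})(\id-Z_{A'})^\dagger+k\Gamma_{A'}\geq0 .
\end{equation}
The function $\Tr[\rho\Delta]$ is linear in $\rho$ and convex on $\mathcal C$, and $\|\Delta\|$ has compact sublevel sets in $\mathcal C$. By the minimax theorem, it is enough to prove that $\inf_{\mathcal C}\Tr[\rho\Delta]\leq k$ for every state $\rho$. This infimum is a non-negative concave function of $\rho$, so we may assume that $\rho>0$.

Set $T_\sigma=\Tr_B[\sigma\Pi_\rho]\geq0$. Choose $\sigma$ minimising $\Tr[\rho(T_\sigma+k)^{-1}]$, call the minimum $s$, and put
\begin{equation}\label{eq:ansatz}
X=(T_\sigma+k)^{-1}\rho^{1/2},\qquad Y=\rho^{-1/2}\Pi_\rho X,\qquad \Gamma=Y\sigma Y^\dagger,\qquad Z=Y\sigma .
\end{equation}
This triple belongs to $\mathcal C$, and $Z_{A'}=\rho^{-1/2}T_\sigma X$. Since $\rho^{1/2}-T_\sigma X=kX$, we find
\begin{equation}
\Tr[\rho\Delta]=\|\rho^{1/2}-T_\sigma X\|_2^2+k\Tr[X^\dagger T_\sigma X]=k\Tr[X^\dagger(T_\sigma+k)X]=ks .
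\end{equation}
It remains to see that $s\leq1$. Let $c=\Tr[XX^\dagger]$ and $\omega=XX^\dagger/c$. First-order optimality of $\sigma$ reads $\Tr[\omega T_{\sigma'}]\leq\Tr[\omega T_\sigma]$ for all states $\sigma'$, so that
\begin{equation}
\|\Tr_{A'}[\omega\Pi_\rho]\|=\Tr[\omega T_\sigma]=\frac sc-k .
\end{equation}
On the other hand, $F(\rho,\omega)=\|\rho^{1/2}X\|_1^2/c\geq s^2/c$. Therefore $\kappa\geq k+s(s-1)/c$, which forces $s<1$. By compactness, $k=\kappa$ is feasible too.

\smallskip\noindent\textbf{Fourth step: the single-copy slope.}
Every admissible pair satisfies $1-\Tr[(\rho\otimes\sigma)\Pi_\rho]=\|(\id-\Pi_\rho)(V-G)\psi_\rho\|^2$, whence $\kappa_1\leq\|V-G\|^2$. For the converse, repeat the minimax argument with $\Delta=\id-Z_{A'}-Z_{A'}^\dagger+\Gamma_{A'}$. By the first step, this operator dominates the transpose of $(V-G)^\dagger(V-G)$. Taking $X=\rho^{1/2}$ in~\eqref{eq:ansatz} gives $\Tr[\rho\Delta]=1-\Tr[\rho T_\sigma]$, whose minimum over $\sigma$ is at most $\kappa_1$.
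\end{proof}

\subsection{Regularisation}

The projectors $\Pi_{\rho,t}$ increase with $t$. They therefore define an observable that counts how many corrupted uses are needed to explain a given output.

\begin{Def}[Error weight]
For a state $\rho$ on $A'^n$, let $W_\rho=\sum_{t=0}^{n-1}(\id-\Pi_{\rho,t})$, and set
\begin{equation}
\kappa_n(K)=\frac1n\sup_{\rho_{A'^n}}\min_{\sigma_{B^n}}\Tr[(\rho\otimes\sigma)W_\rho].
\end{equation}
\end{Def}

For $n=1$ this agrees with the earlier definition of $\kappa_1$. For $0\leq t<n$, the projector $\Pi_{\rho,t}$ is the spectral projector of $W_\rho$ for the eigenvalues not exceeding $t$, and hence
\begin{equation}\label{eq:markov}
W_\rho\geq(t+1)(\id-\Pi_{\rho,t}).
\end{equation}
We are going to prove that $\kappa_n\to\kappa$ by means of two constructions. They will later provide the code and the jammer. The first is a pure-state counterpart of the smoothing argument behind the chain rule of~\cite{FFRS}, and it produces almost i.i.d.\ states in the sense of~\cite{Renner}.

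\begin{lemma}[Truncated product inputs]\label{lem:truncate}
Let $0\leq\tau<\kappa(K)$. There is $\e>0$ such that, for every $n$ and $t=\lfloor\tau n\rfloor$, some state $\rho_n$ on $A'^n$ satisfies
\begin{equation}
\big\|\Tr_{A'^n}[\rho_n\Pi_{\rho_n,t}]\big\|\leq2e^{-\e^2n}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\rho$, $\omega$ and $\e>0$ such that $F-\|Y\|\geq\tau+2\e$, where $F=F(\rho,\omega)$ and $Y=\Tr_{A'}[\omega\Pi_\rho]$. Let $\ket\phi$ purify $\omega$ with $|\braket{\phi|\psi_\rho}|^2=F$, and put $m=\lfloor(1-F+\e)n\rfloor$. Project $\ket\phi^{\otimes n}$ onto the span of the product vectors having at least $n-m$ factors equal to $\ket{\psi_\rho}$, and call the normalised result $\ket\nu$. The discarded squared norm is the probability that a binomial variable with parameters $n$ and $1-F$ exceeds $m$. By Hoeffding's inequality this is at most $e^{-2\e^2n}$, so that
\begin{equation}\label{eq:close}
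\tfrac12\big\|\nu_{A'^n}-\omega^{\otimes n}\big\|_1\leq e^{-\e^2n}.
\end{equation}

Now measure $\{\Pi_\rho,\id-\Pi_\rho\}$ on each copy of $A'B$, and let $O$ be the projector onto the event that the second outcome occurs at most $m+t$ times. Apply a product operator with at least $n-t$ factors in $K$ to one of the product vectors above. At least $n-m-t$ factors of the result lie in $\ran\Pi_\rho$. By linearity, $X\ket\nu\in\ran O$ for all $X\in K_{n,t}$.

Next, observe that
\begin{equation}
\Tr_{A'^n}[\omega^{\otimes n}O]=\sum_{|I|\leq m+t}\ \bigotimes_{i\in I}(\id-Y)\bigotimes_{i\notin I}Y .
\end{equation}
Each eigenvalue of this operator is the probability that $n$ independent bits, with means at least $1-\|Y\|$, sum to at most $m+t\leq(1-\|Y\|-\e)n$. It is thus at most $e^{-2\e^2n}$. Together with~\eqref{eq:close}, this gives $\|\Tr_{A'^n}[\nu_{A'^n}O]\|\leq2e^{-\e^2n}$.

Finally, by polar decomposition, $\ket\nu=u\ket{\psi_{\rho_n}}$ for a state $\rho_n$ and a unitary $u$ on $A'^n$. Then $\nu_{A'^n}=u\rho_nu^\dagger$ and $u\Pi_{\rho_n,t}u^\dagger\leq O$, and the claim follows.
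\end{proof}

The second construction starts from the remark that~\eqref{eq:pick} is the Pick matrix of an interpolation problem on the unit disc, with one node at the centre and one on the boundary. We solve this problem by the standard `lurking isometry' argument~\cite{AM}. Related isometries appear in quantum algorithms under the name of transducers~\cite{BJY}.

\begin{lemma}[Isometric interpolation]\label{lem:inner}
Let $V$ belong to an optimal pair in~\eqref{eq:pick}, and let $k=(1-\e)\kappa(K)+\e$ with $\e\in(0,1)$. After enlarging $E$, there is a family of operators $\Theta(z):\HH_A\to\HH_B\otimes\HH_E$, holomorphic in a neighbourhood of the closed unit disc, such that:
\begin{enumerate}[(1)]
\item $\Theta(z)$ is an isometry for $|z|=1$;
\item $\bra e_E\Theta(0)\in K$ for all $\ket e$;
\item $\Theta(1)=V$ and $V^\dagger\Theta'(1)=k\id$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix~\eqref{eq:pick} is operator concave in $(G,k)$, and it is positive at $(0,1)$. Multiplying the optimal $G$ by $1-\e$, we may thus assume that~\eqref{eq:pick} holds for the given $k$ with $\|G\|<1$. Write it as a Gram matrix: there are $H_0,H_1:\HH_A\to\mathcal L$, with $\mathcal L$ finite dimensional, such that
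\begin{equation}
H_0^\dagger H_0=\id-G^\dagger G,\qquad H_0^\dagger H_1=\id-G^\dagger V,\qquad H_1^\dagger H_1=k\id .
\end{equation}
These identities say that
\begin{equation}
(x+y,\ H_1y)\longmapsto(Gx+Vy,\ H_0x+H_1y)
\end{equation}
is an isometry on $\HH_A\oplus\ran H_1$. Extend it to $\HH_A\oplus\mathcal L$ by sending $\mathcal L\ominus\ran H_1$ isometrically into $\HH_B$ tensored with a new orthogonal summand of $\HH_E$. In block form, the extension is
\begin{equation}\label{eq:block}
\begin{pmatrix}G&Y\\H_0&R\end{pmatrix},\qquad\text{with}\qquad YH_1=V-G,\qquad RH_1=H_1-H_0 .
\end{equation}
Because $\|G\|<1$, the operator $V-G$ is injective, and hence so is $Y$. From $Y^\dagger Y+R^\dagger R=\id$ we conclude that $\|R\|<1$.

Define $H(z)=(\id-zR)^{-1}H_0$ and $\Theta(z)=G+zYH(z)$. Then $\Theta(0)=G$, while~\eqref{eq:block} gives $H(1)=H_1$ and $\Theta(1)=V$. The isometry maps $(x,zH(z)x)$ to $(\Theta(z)x,H(z)x)$. Comparing inner products, we obtain
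\begin{equation}
\id-\Theta(w)^\dagger\Theta(z)=(1-\bar wz)\,H(w)^\dagger H(z).
\end{equation}
Taking $w=z$ on the unit circle proves (1). Taking $w=1$ and differentiating at $z=1$ completes the proof of (3).
\end{proof}

\begin{prop}[A single-letter formula for the regularised error weight]\label{prop:reg}
There is a state $\sigma_B$ such that
\begin{equation}\label{eq:mean}
\Tr[(\rho\otimes\sigma^{\otimes n})W_\rho]\leq n\kappa(K)
\end{equation}
for all $n$ and all states $\rho$ on $A'^n$. Moreover, $\lim_{n\to\infty}\kappa_n(K)=\kappa(K)$.
\end{prop}

\begin{proof}
Take $\Theta$ from Lemma~\ref{lem:inner}, let $\sigma$ be the state defining $V$, and expand
\begin{equation}
\ket{\xi(z)}=\Theta(z)^{\otimes n}\ket{\psi_\rho}=\sum_{j\geq0}z^j\ket{\xi_j}.
\end{equation}
Every term contributing to $\ket{\xi_j}$ contains at least $n-j$ factors $\Theta(0)$. Thus $\ket{\xi_j}$ lies in the spectral subspace of $W_\rho$ with eigenvalues at most $j$, and
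\begin{equation}
h(z)=\bra{\xi(1)}z^{-W_\rho}\ket{\xi(z)}
\end{equation}
has no pole at the origin. On the unit circle we have $|h|\leq1$, so by the maximum principle $|h|\leq1$ on the disc. As $h(1)=1$, approaching $1$ along the real axis shows that
\begin{equation}
0\leq\operatorname{Re}h'(1)=nk-\Tr[(\rho\otimes\sigma^{\otimes n})W_\rho].
\end{equation}
Letting $\e\to0$ in Lemma~\ref{lem:inner} gives~\eqref{eq:mean}, and in particular $0\leq\kappa_n\leq\kappa$. Conversely, Lemma~\ref{lem:truncate} and~\eqref{eq:markov} give $\liminf_n\kappa_n\geq\tau$ whenever $0\leq\tau<\kappa$.
\end{proof}

\subsection{Divergence of the umlaut information}

We can now answer the first of our two questions.

\begin{lemma}[Umlaut information and error weight]\label{lem:sandwich}
Let $J=P+\delta Q$ with $\delta\in(0,1)$, and let $d=\dim(\HH_{A'}\otimes\HH_B)$. For all $n$ and all $\e\in(0,1)$,
\begin{equation}
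\kappa_n\log\frac1\delta-\log d\ \leq\ \frac1nU(J^{\otimes n})\ \leq\ \frac1{1-\e}\Big(\kappa_n\log\frac1\delta+\log d+\frac1n\log\frac1\e\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have the spectral decompositions
\begin{equation}
J^{\otimes n}=\delta^n\id+\sum_{t=0}^{n-1}(\delta^t-\delta^{t+1})P_t,\qquad
\delta^{W_\rho}=\delta^n\id+\sum_{t=0}^{n-1}(\delta^t-\delta^{t+1})\Pi_{\rho,t}.
\end{equation}
The operator $\rho^{1/2}P_t\rho^{1/2}$ has support projector $\Pi_{\rho,t}$ and the same non-zero eigenvalues as $P_t\rho P_t$. Hence
\begin{equation}\label{eq:op}
\lambda_{\min}(\rho)\,\delta^{W_\rho}\leq\rho^{1/2}J^{\otimes n}\rho^{1/2}\leq\delta^{W_\rho}.
\end{equation}
Denoting by $S$ the von Neumann entropy, we also have
\begin{equation}
D(\rho\otimes\sigma\|\delta^{W_\rho})=\Tr[(\rho\otimes\sigma)W_\rho]\log\frac1\delta-S(\rho\otimes\sigma).
\end{equation}
The lower bound follows from the second inequality in~\eqref{eq:op}.

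For the upper bound, let $f(\rho)=\min_\sigma D(\rho\otimes\sigma\|\rho^{1/2}J^{\otimes n}\rho^{1/2})$ and $\rho'=(1-\e)\rho+\e\pi$. Then
\begin{equation}
(1-\e)f(\rho)+\e f(\pi)\ \leqt{(i)}\ f(\rho')\ \leqt{(ii)}\ n\kappa_n\log\frac1\delta+\log\frac{(\dim\HH_{A'})^n}{\e}.
\end{equation}
Here (i) is data processing under the instrument on $A'^n$ with Kraus operators $\sqrt{1-\e}\,\rho^{1/2}\rho'^{-1/2}$ and $\sqrt\e\,\pi^{1/2}\rho'^{-1/2}$, and (ii) is the first inequality in~\eqref{eq:op}. Since $J\leq\id$ implies $f(\pi)\geq-n\log\dim\HH_B$, the claim follows.
\end{proof}

\begin{tcolorbox}
\begin{thm}[Divergence of the umlaut information]\label{thm:slope}
Let $\NN$ and $\mathcal E$ be channels from $A$ to $B$ with $J^{(\NN)}+J^{(\mathcal E)}>0$. Let $K$ be the Kraus space of $\NN$, and set $\NN_\delta=(1-\delta)\NN+\delta\mathcal E$. Then, as $\delta\to0^+$,
\begin{equation}
U^\infty(\NN_\delta)=\kappa(K)\log\frac1\delta+O(1),\qquad
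U(\NN_\delta)=\big(\kappa_1(K)+o(1)\big)\log\frac1\delta .
\end{equation}
\end{thm}
\end{tcolorbox}

\begin{proof}
Write $J^{(\NN_\delta)}=(1-2\delta)J^{(\NN)}+\delta\big(J^{(\NN)}+J^{(\mathcal E)}\big)$. This shows that there are constants $a,b>0$ such that
\begin{equation}\label{eq:compare}
a(P+\delta Q)\leq J^{(\NN_\delta)}\leq b(P+\delta Q)\qquad\text{for all }0<\delta\leq1/3 .
\end{equation}
Thus $\frac1nU(\NN_\delta^{\otimes n})$ differs from the quantity in Lemma~\ref{lem:sandwich} by an amount that is bounded uniformly in $n$ and $\delta$. For the first claim, let $n\to\infty$ using Proposition~\ref{prop:reg}, and then let $\e\to0$. For the second, take $n=1$, divide by $\log(1/\delta)$, and let first $\delta$ and then $\e$ tend to zero.
\end{proof}

\section{Jamming a quantum channel}\label{sec:jamming}

\subsection{Definition and basic properties}

From now on, $K$ is the Kraus space of a channel $\NN$, and $\kappa=\kappa(K)$.

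\begin{Def}[Jammer]
An $(n,t)$-jammer for $\NN$ is a channel from $A^n$ to $B^n$ all of whose Kraus operators belong to $K_{n,t}$.
\end{Def}

The code is fixed first, and it has to work against every jammer. As is usual in zero-error theory, only the Kraus space of $\NN$ matters. In particular, the jammer also decides what happens within $K$ on the uncorrupted uses.

We recall the characterisation of zero-error non-signalling--assisted codes in~\cite[Theorem~1]{DW}, written in our variables. For a channel with Kraus space $K_{n,t}$, the largest number of messages is the integer part of
\begin{equation}\label{eq:DW}
\max\big\{M\in\mathbb R_{>0}:\ \Pi_{\rho,t}\leq O\leq\id,\ \ \Tr_{A'^n}[\rho\,O]=\id/M\ \text{ for some state $\rho$ and some }O\big\}.
\end{equation}
Such a channel exists: apply the completely depolarising channel to $t$ random uses and $\NN$ to the others. A multiple of its Choi matrix dominates that of any $(n,t)$-jammer. Hence~\eqref{eq:DW} also governs the codes that have zero error against all jammers. The next lemma shows that the equality constraint costs very little, so that we will not need activation.

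\begin{lemma}[From tests to zero-error codes]\label{lem:code}
Let $q=\|\Tr_{A'^n}[\rho\Pi_{\rho,t}]\|$ for some state $\rho$. For every integer $2\leq M\leq1/q-3$, there is a non-signalling--assisted code with $M$ messages and zero error against all $(n,t)$-jammers.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_{\rho,t}$ and $R=\Tr_{A'^n}[\rho\Pi]$. For an operator $Y$ on $B^n$, let
\begin{equation}
\mathcal S(Y)=\Tr_{A'^n}[\rho(\id-\Pi)Y(\id-\Pi)]=Y-RY-YR+\Tr_{A'^n}[\rho\,\Pi Y\Pi].
\end{equation}
The last term is a completely positive map that sends $\id$ to $R$, so $\|\mathcal S(Y)-Y\|\leq3q\|Y\|$. The equation $\mathcal S(Z)=-(1-1/M)R$ therefore has a Hermitian solution with $\|Z\|\leq q/(1-3q)\leq1/M$. Set $O=\Pi+(\id-\Pi)(\id/M+Z)(\id-\Pi)$. Then $\Pi\leq O\leq\id$, and $\Tr_{A'^n}[\rho O]=R+(\id-R)/M+\mathcal S(Z)=\id/M$.
\end{proof}

\subsection{Operational interpretation of the umlaut slope}

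\begin{tcolorbox}
\begin{thm}[Jamming threshold of a quantum channel]\label{thm:threshold}
Let $\NN$ be a quantum channel with umlaut slope $\kappa$.
\begin{enumerate}[(a)]
\item If $0\leq\tau<\kappa$, there is $r>0$ with the following property. For all large $n$, one can send $\lceil e^{rn}\rceil$ messages against all $(n,\lfloor\tau n\rfloor)$-jammers, with error at most $e^{-rn}$ by an entanglement-assisted code, and with zero error by a non-signalling--assisted code.
\item If $\kappa<\tau\leq1$, there are a state $\sigma_B$ and $(n,\lfloor\tau n\rfloor)$-jammers $\Lambda_n$ such that
\begin{equation}
\lim_{n\to\infty}\big\|\Lambda_n-(\mathcal R^\sigma)^{\otimes n}\big\|_\diamond=0 .
\end{equation}
Against $\Lambda_n$, any entanglement- or non-signalling--assisted code with $M$ equiprobable messages succeeds with probability at most $1/M+o(1)$.
\item If $0\leq t<n$ and $t+1>n\kappa$, a non-signalling--assisted code with $M$ messages and zero error against all $(n,t)$-jammers satisfies
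\begin{equation}\label{eq:plotkin}
M\leq\frac{t+1}{t+1-n\kappa}.
\end{equation}
\end{enumerate}
\end{thm}
\end{tcolorbox}

\begin{proof}
In the first three steps, $t=\lfloor\tau n\rfloor$.

\smallskip\noindent\textbf{First step: the codes.}
Take $\e$ and $\rho_n$ from Lemma~\ref{lem:truncate}, and set $r=\e^2/3$ and $M=\lceil e^{rn}\rceil$. The non-signalling code is provided by Lemma~\ref{lem:code}. With entanglement, we use position-based coding~\cite{AJW}. Alice and Bob share $M$ copies of $\ket{\psi_{\rho_n}}$, and Alice encodes $j$ by sending her half of the $j$-th copy. Let $\Pi^{(i)}$ denote $\Pi_{\rho_n,t}$ acting on the output and on Bob's half of the $i$-th copy. Bob performs the square-root measurement associated with these projectors.

Whatever the jammer does, $\Pi^{(j)}$ has expectation $1$. For $i\neq j$, the relevant state is a product $\rho_n\otimes\sigma_{B^n}$, so $\Pi^{(i)}$ has expectation at most $2e^{-\e^2n}$. The Hayashi--Nagaoka inequality~\cite{HN} bounds the error by
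\begin{equation}
2\big(1-\langle\Pi^{(j)}\rangle\big)+4\sum_{i\neq j}\langle\Pi^{(i)}\rangle\leq8Me^{-\e^2n},
\end{equation}
which proves (a).

\smallskip\noindent\textbf{Second step: construction of the jammer.}
Take $\Theta(z)=\sum_j\Theta_jz^j$ from Lemma~\ref{lem:inner}, with $k<\tau$. The jammer holds a counter with orthonormal basis $\ket c$, $c=0,1,2,\dots$, and shift $\Sigma\ket c=\ket{c+1}$. Identify $\ket c$ with the function $z^c$ on the unit circle. Then $\widehat\Theta=\sum_j\Theta_j\otimes\Sigma^j$ is multiplication by $\Theta(z)$, and hence it is an isometry. Let $V_\NN$ be a Stinespring isometry of $\NN$, with $E$ enlarged if necessary. To each input in turn, the jammer applies the isometry
\begin{equation}\label{eq:step}
\widehat\Theta\,(\id_A\otimes\id_{c<t})\otimes\ket0\ +\ V_\NN\otimes\id_{c\geq t}\otimes\ket1,
\end{equation}
where $\id_{c<t}$ and $\id_{c\geq t}$ are projectors on the counter, and the last factor is a fresh flag. The counter starts in the state
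\begin{equation}
\ket\chi=\ell^{-1/2}\sum_{c=0}^{\ell-1}\ket c,\qquad \ell=\lceil n^{3/4}\rceil .
\end{equation}
As with the coherent reservoirs of~\cite{Aberg}, the broad superposition prevents the counter from keeping a sharp record of the interaction. Call $\mathcal V_n$ the total isometry, and $\Lambda_n$ the channel obtained by discarding the counter, the flags and the environments.

We claim that, after $i$ uses, the components of the isometry with counter value $c$ belong to $K_{i,\min\{c,t\}}$. This follows by induction on $i$. A factor outside $K$ can only come from some $\Theta_j$ with $j\geq1$. Such a factor acts only when $c<t$, and it then raises $\min\{c,t\}$ by at least one. Thus $\Lambda_n$ is an $(n,t)$-jammer.

\smallskip\noindent\textbf{Third step: analysis of the jammer.}
Put $m=\lceil kn\rceil$, so that $m+\ell\leq t$ for large $n$. The isometry $\mathcal V_n'=V^{\otimes n}\otimes\Sigma^m\ket\chi\otimes\ket0^{\otimes n}$ dilates $(\mathcal R^\sigma)^{\otimes n}$, and its counter is supported below $t$. Since the counter never decreases, the projectors $\id_{c<t}$ in~\eqref{eq:step} have no effect on the overlap of the two isometries. Therefore
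\begin{equation}\label{eq:overlap}
\mathcal V_n'^{\,\dagger}\mathcal V_n=\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,|\chi(e^{i\theta})|^2\,e^{-im\theta}\big(V^\dagger\Theta(e^{i\theta})\big)^{\otimes n},
\end{equation}
where $\chi(z)=\ell^{-1/2}\sum_{c<\ell}z^c$. By Lemma~\ref{lem:inner}(3), there is a constant $C$ such that $\|V^\dagger\Theta(e^{i\theta})-e^{ik\theta}\id\|\leq C\theta^2$. These operators are contractions, so a telescoping sum gives
\begin{equation}\label{eq:telescope}
\Big\|e^{-im\theta}\big(V^\dagger\Theta(e^{i\theta})\big)^{\otimes n}-\id\Big\|\leq\min\{2,\ Cn\theta^2+|\theta|\}.
\end{equation}
For $|\theta|\leq n^{-2/3}$ this is $O(n^{-1/3})$. The weight in~\eqref{eq:overlap} is a probability measure, and $|\chi(e^{i\theta})|^2\leq\pi^2/(\ell\theta^2)$, so the remaining angles have total weight $O(n^{-1/12})$. Hence $\|\mathcal V_n'^{\,\dagger}\mathcal V_n-\id\|\to0$. It follows that $\|\mathcal V_n-\mathcal V_n'\|\to0$, and this implies convergence in diamond norm. Over a replacer channel, every non-signalling--assisted code succeeds with probability $1/M$. This proves (b).

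\smallskip\noindent\textbf{Fourth step: the Plotkin bound.}
By~\eqref{eq:DW}, a zero-error code yields a state $\rho$ with $\Tr_{A'^n}[\rho\Pi_{\rho,t}]\leq\id/M$. Using~\eqref{eq:markov} and~\eqref{eq:mean}, we get
\begin{equation}
(t+1)\Big(1-\frac1M\Big)\leq\Tr[(\rho\otimes\sigma^{\otimes n})W_\rho]\leq n\kappa,
\end{equation}
which is~\eqref{eq:plotkin}.
\end{proof}

\begin{rem}
Quantum feedback does not raise the threshold. The jammer~\eqref{eq:step} returns each output before it receives the next input, so it can be run against an adaptive protocol. Purify the protocol, and compare the global vectors produced by $V$ and by $\Theta(e^{i\theta})$. The operations of Alice and Bob preserve their overlap, while each channel use multiplies it by $e^{ik\theta}$, up to an error $C\theta^2$. The overlap thus obeys the estimate~\eqref{eq:telescope}, and the rest of the third step is unchanged.
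\end{rem}

\subsection{Umlaut slope and zero-error capacity}

The capacity $\Czero(\NN)$ concerns the rate at $\tau=0$, whereas $\kappa$ is the value of $\tau$ at which positive rates cease to exist. The two are nevertheless closely related.

\begin{prop}[A quantitative dichotomy]\label{prop:zero}
Let $\zeta=1-\exp(-\Czero(\NN))$. Then
\begin{equation}\label{eq:between}
\kappa_1\leq\min\{\kappa,\zeta\}\leq\max\{\kappa,\zeta\}\leq\frac{\kappa_1}{\kappa_1+(1-\sqrt{\kappa_1})^2}\leq2\kappa_1 .
\end{equation}
In particular, $\zeta/2\leq\kappa\leq2\zeta$. For classical-quantum channels $\kappa_1=\kappa=\zeta$, while there are qubit channels with $\kappa\neq\zeta$.
\end{prop}

\begin{proof}
Let $q_n=\inf_\rho\|\Tr_{A'^n}[\rho\Pi_{\rho,0}]\|$, which is submultiplicative in $n$. By~\eqref{eq:DW} and Lemma~\ref{lem:code},
\begin{equation}\label{eq:C0}
\Czero(\NN)=\lim_{n\to\infty}-\frac1n\log q_n .
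\end{equation}
Since $q_1=1-\kappa_1$, this gives $\zeta\geq\kappa_1$.

For the upper bounds we may assume that $r=\sqrt{\kappa_1}<1$. Take an admissible pair with $\|V-G\|=r$, and write $G=VC+R$, where $C=V^\dagger G$ and $V^\dagger R=0$. Both $\|\id-C\|$ and $\|R\|$ are at most $r$. Now let $C^{-1}$ act on the copy $\tilde A$ of the input that is held by the environment. This gives an admissible pair $(V,G')$ with $G'=C_{\tilde A}^{-1}G=V+C_{\tilde A}^{-1}R$, for which
\begin{equation}
V^\dagger G'=\id,\qquad \|G'\|^2\leq\lambda\coloneqq1+\frac{r^2}{(1-r)^2}.
\end{equation}
The pair $(V,G'/\lambda)$ satisfies~\eqref{eq:pick} with $k=1-1/\lambda$, so $\kappa\leq1-1/\lambda$. Furthermore, for every state $\rho$ on $A'^n$,
\begin{equation}
1=\big|\bra{\psi_\rho}(V^\dagger G')^{\otimes n}\ket{\psi_\rho}\big|^2\leq\lambda^n\Tr[(\rho\otimes\sigma^{\otimes n})\Pi_{\rho,0}].
\end{equation}
Thus $q_n\geq\lambda^{-n}$ and $\zeta\leq1-1/\lambda$. This proves~\eqref{eq:between}, because $r^2+(1-r)^2\geq1/2$.

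For a classical-quantum channel, let $P^{(x)}$ project onto the support of the $x$-th output state. By~\cite[Theorem~4]{DW}, $1-\zeta=\min_p\|\sum_xp(x)P^{(x)}\|$. Diagonal states $\rho$ then show that $\kappa_1\geq\zeta$. By the minimax theorem, there is also a state $\sigma$ with $\Tr[\sigma P^{(x)}]\geq1-\zeta$ for all $x$. Set
\begin{equation}
G\ket x=\frac{1-\zeta}{\Tr[\sigma P^{(x)}]}\,P^{(x)}V\ket x .
\end{equation}
This pair is admissible, with $V^\dagger G=(1-\zeta)\id$ and $G^\dagger G\leq(1-\zeta)\id$. Hence~\eqref{eq:pick} holds with $k=\zeta$, and $\kappa\leq\zeta$. An example with $\kappa\neq\zeta$ is given in Appendix~\ref{app:zero}.
\end{proof}

Multiplicative upper bounds on $\exp(\Czero)$, like the one used in this proof, are studied in~\cite{LL}. For the noiseless classical channel on $q$ letters we obtain $\kappa=1-1/q$, and~\eqref{eq:plotkin} takes the familiar form of Plotkin's bound at distance $t+1$.

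\subsection{Geometric umlaut information}

The geometric umlaut information is obtained by replacing $D$ in~\eqref{eq:U} with the Belavkin--Staszewski relative entropy. For a channel $\mathcal M$ with Choi matrix $J>0$, it is shown in~\cite[Section~III\,F]{QUI} that
\begin{equation}\label{eq:BS}
U_{BS}(\mathcal M)=\min_{\sigma_B}\max_{\rho_{A'}}\Tr\big[(\rho\otimes\sigma)\log\big(\sigma^{1/2}J^{-1}\sigma^{1/2}\big)\big].
\end{equation}
Its regularisation is denoted by $U_{BS}^\infty$. Let $K^\vee$ be the orthogonal complement of $K$, regarded as a subspace of $\HH_B\otimes\HH_{A'}$, so that $B$ now plays the role of the reference. We set
\begin{equation}
\hat\kappa=1-\kappa(K^\vee),\qquad \hat\kappa_n=1-\kappa_n(K^\vee).
\end{equation}

\begin{Def}[Exact jammer]
An exact jammer for $n$ uses is a quantum instrument $\{\Lambda_t\}_{t=0}^n$ from $A^n$ to $B^n$ such that $\Lambda_t$ has Kraus operators in $K_{n,t}$ and $\sum_t\Lambda_t$ is a replacer channel. Its cost is the expectation of the outcome $t$, maximised over the input states.
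\end{Def}

\begin{tcolorbox}
\begin{thm}[Geometric umlaut slope and exact jamming]\label{thm:geometric}
Under the assumptions of Theorem~\ref{thm:slope},
\begin{equation}
U_{BS}^\infty(\NN_\delta)=\hat\kappa\log\frac1\delta+O(1),\qquad
U_{BS}(\NN_\delta)=\big(\hat\kappa_1+o(1)\big)\log\frac1\delta .
\end{equation}
The infimum of the cost of exact jammers for $n$ uses of $\NN$ is $n\hat\kappa_n$, and $\hat\kappa_n\to\hat\kappa$.
\end{thm}
\end{tcolorbox}

\begin{proof}
Let $U^\vee$ denote the function~\eqref{eq:U} with the roles of $A'$ and $B$ exchanged. The trace in~\eqref{eq:BS} equals $-D(\rho\otimes\sigma\|\sigma^{1/2}J^{-1}\sigma^{1/2})-S(\rho\otimes\sigma)$. With $J=J^{(\NN_\delta)}$, it follows that
\begin{equation}
\big|U_{BS}(\NN_\delta^{\otimes n})+U^\vee\big((J^{-1})^{\otimes n}\big)\big|\leq n\log d .
\end{equation}
By~\eqref{eq:compare}, $J^{-1}$ lies between two constant multiples of $\delta^{-1}(Q+\delta P)$. Hence
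\begin{equation}
\frac1nU_{BS}(\NN_\delta^{\otimes n})=\log\frac1\delta-\frac1nU^\vee\big((Q+\delta P)^{\otimes n}\big)+O(1),
\end{equation}
uniformly in $n$. We now apply Lemma~\ref{lem:sandwich} and Proposition~\ref{prop:reg} to $K^\vee$ and conclude as in Theorem~\ref{thm:slope}. This gives both expansions, as well as $\hat\kappa_n\to\hat\kappa$.

Next, consider an exact jammer with output state $\sigma$ on $B^n$. Let $J_{\leq t}$ be the Choi matrix of $\Lambda_0+\dots+\Lambda_t$, and let $\Xi_t$ project onto $\sigma^{1/2}K_{n,t}^\perp$. Since $J_{\leq t}\leq\id\otimes\sigma$, we can write $J_{\leq t}=\sigma^{1/2}Y_t\sigma^{1/2}$ with $0\leq Y_t\leq\id$. Since $J_{\leq t}$ vanishes on $K_{n,t}^\perp$, we have $Y_t\Xi_t=0$, and so
\begin{equation}\label{eq:short}
J_{\leq t}\leq\sigma^{1/2}(\id-\Xi_t)\sigma^{1/2}.
\end{equation}
The operators on the right, which are shorted operators in the sense of~\cite{Anderson}, are supported in $K_{n,t}$ and increase to $\id\otimes\sigma$. Their differences define an exact jammer that saturates~\eqref{eq:short} for all $t$ at once. The least cost for the given $\sigma$ is therefore
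\begin{equation}
\max_\rho\sum_{t=0}^{n-1}\Tr[(\rho\otimes\sigma)\,\Xi_t].
\end{equation}
Finally, $K_{n,t}^\perp=(K^\vee)_{n,n-t-1}$. Thus $\sum_{t=0}^{n-1}\Xi_t=n\id-W_\sigma^\vee$, where $W^\vee_\sigma$ is the error weight for $K^\vee$. The infimum over $\sigma$ equals $n-n\kappa_n(K^\vee)$, as claimed.
\end{proof}

The Belavkin--Staszewski relative entropy also governs simulation tasks under maximal distance measures~\cite{RLBT}. There too, it replaces the Umegaki relative entropy when the notion of approximation is made more demanding.

\subsection{Amplitude damping}

For $\eta>0$, consider the subspace
\begin{equation}
K^\eta=\Span\{X_0,X_1\},\qquad X_0=\ket0\!\bra0+\sqrt\eta\,\ket1\!\bra1,\qquad X_1=\ket0\!\bra1 .
\end{equation}
For $\eta<1$, this is the Kraus space of the amplitude damping channel with damping parameter $1-\eta$. The values $\eta>1$ are needed for the geometric slopes.

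\begin{prop}[Slopes of amplitude damping]\label{prop:AD}
For every $\eta>0$,
\begin{equation}
\kappa_1(K^\eta)=\frac{\eta}{(1+\sqrt\eta)^2},\qquad
\kappa(K^\eta)=1-\frac{4}{3+\sqrt{1+8\eta}} .
\end{equation}
\end{prop}

\begin{proof}
We exhibit matching solutions of the primal and dual problems. Let $\rho=\diag(\rho_0,\rho_1)>0$ and $\omega=\diag(\omega_0,\omega_1)$, and put $w=\eta\rho_1/(\rho_0+\eta\rho_1)$. Then $\Pi_\rho$ projects onto the span of $\ket{10}$ and $\sqrt{1-w}\ket{00}+\sqrt w\ket{11}$, so that
\begin{equation}
\Tr_{A'}[\omega\Pi_\rho]=\diag(1-\omega_0w,\ \omega_1w),\qquad \|\Tr_{A'}[\omega\Pi_\rho]\|=1-\omega_0w .
\end{equation}
On the dual side, take $\sigma=\ket0\!\bra0$, so that $B'$ can be omitted, and $G=xX_0\otimes\ket0_{\tilde A}+yX_1\otimes\ket1_{\tilde A}$ with $x,y$ real. Then
\begin{equation}
V^\dagger G=\diag(x,y),\qquad G^\dagger G=\diag(x^2,\ \eta x^2+y^2).
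\end{equation}

Let $r=\sqrt\eta/(1+\sqrt\eta)$. The choice $\rho=\omega=\diag(r,1-r)$ gives $w=r$, and hence $\kappa_1\geq r^2$. The choice $x=1-r$, $y=1$ gives $\|V-G\|^2=r^2$. Thus $\kappa_1=r^2$.

Now let $k$ be the claimed value of $\kappa$. It is the solution in $(0,1)$ of $\eta(1-k)^2=k(1+k)$. Choose
\begin{equation}
\rho=\diag(k,1-k),\qquad \omega=\frac{\diag(4k,\,1-k)}{1+3k}.
\end{equation}
Then $w=(1+k)/2$, and
\begin{equation}
\kappa\geq\frac{(1+k)^2}{1+3k}-1+\frac{2k(1+k)}{1+3k}=k .
\end{equation}
Conversely, for $x=(1-k)/(1+k)$ and $y=1/(1+k)$ we have $(1-x)^2=k(1-x^2)$ and $(1-y)^2=k(1-\eta x^2-y^2)$. Hence~\eqref{eq:pick} holds, and $\kappa\leq k$.
\end{proof}

Let $\mathcal A_{\gamma,0}$ be the amplitude damping channel with parameter $\gamma$, and let $\mathcal A_{\gamma,1}$ be the same channel with $\ket0$ and $\ket1$ exchanged. The generalised amplitude damping channel is $\mathcal A_{\gamma,\beta}=(1-\beta)\mathcal A_{\gamma,0}+\beta\mathcal A_{\gamma,1}$, and small $\beta$ corresponds to low temperature.

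\begin{cor}[Strictness of the umlaut hierarchy]\label{cor:AD}
Fix $\gamma\in(0,1)$ and set $\eta=1-\gamma$. As $\beta\to0^+$, the quantities $U$, $U^\infty$, $U^\infty_{BS}$ and $U_{BS}$ of $\mathcal A_{\gamma,\beta}$, divided by $\log(1/\beta)$, converge respectively to
\begin{equation}\label{eq:hierarchy}
\frac{\eta}{(1+\sqrt\eta)^2}\ <\ 1-\frac4{3+\sqrt{1+8\eta}}\ <\ \frac4{3+\sqrt{1+8/\eta}}\ <\ 1-\frac1{(1+\sqrt\eta)^2}.
\end{equation}
\end{cor}

\begin{proof}
The Kraus operators of $\mathcal A_{\gamma,0}$ and $\mathcal A_{\gamma,1}$ together span all $2\times2$ matrices, so Theorems~\ref{thm:slope} and~\ref{thm:geometric} apply. The complement of $K^\eta$ is spanned by $\ket{01}$ and $\sqrt\eta\ket{00}-\ket{11}$. After the systems are exchanged, it equals $K^{1/\eta}$ up to a local unitary. The four limits now follow from Proposition~\ref{prop:AD}.

The middle inequality holds because its left-hand side is below $1/3$ and its right-hand side minus its left-hand side equals $1-\kappa(K^\eta)-\kappa(K^{1/\eta})$, which is positive. Indeed, with $s=\sqrt{1+8\eta}$ and $s'=\sqrt{1+8/\eta}$, positivity is equivalent to $(s-1)(s'-1)<16$, and $(s-1)(s'-1)<\sqrt{8\eta}\sqrt{8/\eta}=8$. The outer inequalities say that $\kappa_1<\kappa$ for $K^\eta$ and for $K^{1/\eta}$. In the notation of the previous proof, this holds because $k(1+k)/(1-k)^2$ is increasing in $k$, and its value at $k=r^2$ is $\eta(1+r^2)/(1+r)^2<\eta$.
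\end{proof}

For $\gamma=1/2$ we recover the numbers in~\eqref{eq:four}. The two-copy additivity violation found numerically in~\cite{QUI} is below one percent, whereas $U^\infty/U$ tends to about $1.376$ as $\beta\to0^+$. Operationally, corrupting $24\%$ of the uses of this channel suffices to erase its input up to a vanishing error, while an exact jammer needs more than $56\%$ on average. Non-additivity of related Belavkin--Staszewski quantities was established in~\cite{Mosonyi,RLBT}. Corollary~\ref{cor:AD} shows in addition that regularising $U_{BS}$ does not make it a tight bound on the zero-rate error exponent.

\section{Outlook}\label{sec:outlook}

An infinite umlaut information conceals a finite number. That number controls the zero-rate error exponent under weak noise, and it is the fraction of adversarial errors at which assisted communication breaks down. It is a regularised quantity which can differ from its single-copy version, and yet it is the value of one semidefinite program.

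Several questions remain. We have not identified the bounded term in Theorem~\ref{thm:slope}, nor the best rate for a given $\tau<\kappa$. Our perturbations lift all zero eigenvalues of the Choi matrix to the same order $\delta$. Short-time Markovian dynamics can lift them to different orders, which should lead to errors with different weights. Finally, our entanglement-assisted codes have a small but non-zero error. The threshold for zero-error codes assisted by entanglement alone is at most $\kappa$, and we do not know a formula for it.

\appendix

\section{A channel for which $\kappa\neq1-\exp(-\Czero)$}\label{app:zero}

We complete the proof of Proposition~\ref{prop:zero}. Consider amplitude damping with $0.995\leq\eta<1$. Proposition~\ref{prop:AD} gives $\kappa<1/3$, so it suffices to show that $\exp(\Czero)>3/2$.

Identify bit strings with subsets of $\{1,\dots,n\}$, and let $\rho=\sum_xp(x)\ket x\!\bra x$. The range of $\Pi_{\rho,0}$ is spanned by the mutually orthogonal vectors
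\begin{equation}
\sum_{x\supseteq l}\sqrt{p(x)\eta^{|x\setminus l|}}\,\ket x\ket{x\setminus l},
\qquad\text{with squared norms}\qquad
N(l)=\sum_{x\supseteq l}p(x)\eta^{|x\setminus l|},
\end{equation}
where $l$ ranges over all subsets. Hence $\Tr_{A'^n}[\rho\Pi_{\rho,0}]$ is diagonal. Summing only over $x$ with $p(x)>0$, its entry at the string $b$ is
\begin{equation}\label{eq:entry}
\sum_{x\supseteq b}\frac{p(x)^2\eta^{|b|}}{N(x\setminus b)}\leq\sum_x\frac{p(x)^2}{N(x)},
\end{equation}
because $N(x\setminus b)\geq\eta^{|b|}N(x)$.

Take $n=26m$ and $(n_0,n_1,n_2,n_3)=(10m,20m,25m,26m)$. Spread a total weight $p_j$ uniformly over the sets of size $n_j$, and put
\begin{equation}
B_j=\binom{n_{j+1}}{n_j}\eta^{\,n_{j+1}-n_j},\qquad j=0,1,2 .
\end{equation}
If $|x|=n_j$ with $j\leq2$, counting only the supersets of size $n_{j+1}$ gives $N(x)\geq p_{j+1}B_j/\binom n{n_j}$. The right-hand side of~\eqref{eq:entry} is therefore at most
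\begin{equation}\label{eq:fourterms}
\frac{p_0^2}{p_1B_0}+\frac{p_1^2}{p_2B_1}+\frac{p_2^2}{p_3B_2}+p_3 .
\end{equation}
Let $\xi=(B_0^4B_1^2B_2)^{-1/8}$, and choose $p_0=1$ and $p_{j+1}=p_j^2/(B_j\xi)$. Then $p_3=\xi$, and~\eqref{eq:fourterms} equals $4\xi$. The expression is homogeneous of degree one, so normalising the weights can only decrease it. Thus $q_n\leq4\xi$.

By Stirling's formula, the three binomial coefficients are $2^{20m}$, $(5^{25}/2^{40})^m$ and $(26^{26}/5^{50})^m$, up to factors $e^{o(m)}$. Hence $B_0^4B_1^2B_2=26^{26m}\eta^{51m}e^{o(m)}$, and~\eqref{eq:C0} yields
\begin{equation}
\exp(8\Czero)\geq26\,\eta^{51/26}\geq26\cdot0.995^2>25.7>(3/2)^8 ,
\end{equation}
as required.

\end{document}
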